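# Sharp Thresholds for De-biased Inference in Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The de-biased estimator of Chen, Fan, Ma and Yan gives confidence intervals of oracle length for the entries of a noisy, partially observed low-rank matrix. For an $n\times n$ matrix of rank $r$ and incoherence $\mu$, its guarantee needs about $n(\mu r)^3$ samples, while about $n\mu r$ suffice for noiseless recovery. Whether a finer analysis could close this gap was left open.

We show that it cannot, and we determine how far the guarantee extends. When $\mu r$ grows faster than every power of $\log n$, the intervals are uniformly valid over entries of non-degenerate leverage if and only if the sample size is of larger order than $n(\mu r)^2$ and the signal-to-noise ratio is of larger order than $(\mu r)^{1/6}$. Neither threshold involves a logarithm or the condition number. Below either one, the worst-case coverage tends to zero. Both thresholds come from a limit law with an explicit extra variance and an explicit bias.

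## 1 Introduction

### 1.1 Motivation: when can the de-biased intervals be trusted?

In noisy matrix completion, one estimates a low-rank matrix from a random subset of corrupted entries. Chen, Fan, Ma and Yan [1] showed how to attach error bars to the estimate. Their procedure solves nuclear-norm penalized least squares, takes one gradient step, and truncates the result to rank $r$. The entries of the output are nearly Gaussian, with variances that match an oracle Cramér–Rao bound.

Let $p$ be the sampling rate, $\sigma$ the noise level, $\kappa$ the condition number and $\sigma_{\min}$ the smallest nonzero singular value. Define the signal-to-noise ratio (SNR) as $\theta=\sigma_{\min}/(\sigma\sqrt{n/p})$. The intervals are proved valid in [1, Corollary 1] when
$$np\gtrsim\kappa^8(\mu r)^3\log^3n\qquad\text{and}\qquad\theta\gtrsim\kappa^4(\mu r)^{1/2}\log n.\tag{1.1}$$

These conditions are nearly optimal when $\mu$, $r$ and $\kappa$ are bounded. For growing rank, the first is far from the rate $np\gtrsim\mu r\log^2n$ that suffices for exact recovery [5]. Section 6 of [1] lists this gap first among its open issues and looks to better analysis for an improvement. We ask how much of the gap belongs to the procedure itself.

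### 1.2 A glimpse of the results

1. **Quadratic dependence on the rank is necessary.** Throughout the range $\mu r\log^5n\le np=o((\mu r)^2)$, with $p\le1/2$, there is a matrix with $\kappa=1$ for which the coverage of each nonzero entry tends to zero. One may take $\mu=1$, and reducing the noise does not help.
2. **The critical SNR is $(\mu r)^{1/6}$.** A diverging SNR is not enough, and the exponent $1/2$ in (1.1) is not needed.
3. **Both bounds are attained, for every condition number.** We prove matching sufficient conditions and compute the limiting coverage at the thresholds.

## 2 Models and notation

**Ground truth.** The matrix $M^\star=U\Sigma V^\top\in\mathbb R^{n\times n}$ has rank $r$. The projection onto its tangent space $T$ is
$$\mathcal P_T(B)=UU^\top B+BVV^\top-UU^\top BVV^\top .$$
We put $\pi^{ij}=\mathcal P_T(e_ie_j^\top)$. The $i$th row of $B$ is $B_i$, and $\circ$ is the entrywise product. The norms $\|B\|$, $\|B\|_{2,\infty}$ and $\|B\|_\infty$ are the spectral norm, the largest row norm and the largest absolute entry.

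**Observation model.** The indicators $\delta_{ij}=\mathbb 1\{(i,j)\in\Omega\}$ are independent Bernoulli($p$). On $\Omega$ we see $M_{ij}=M^\star_{ij}+E_{ij}$, with independent $E_{ij}\sim\mathcal N(0,\sigma^2)$. Let $\mathcal P_\Omega$ zero out the entries outside $\Omega$, and write
$$N=p^{-1}\mathcal P_\Omega(E),\qquad\Xi=[\xi_{ij}],\qquad\xi_{ij}=\delta_{ij}/p-1 .$$

**Incoherence.** Put $K=\mu r$ and assume $\|U\|_{2,\infty},\|V\|_{2,\infty}\le\sqrt{K/n}$. The leverage of an entry is $h_{ij}=\|U_i\|^2+\|V_j\|^2$. Some lower bound on it is needed for a Gaussian limit [1, Section 3.3]. We fix $c_0\in(0,2]$ and call the entry *regular* if $h_{ij}\ge c_0K/n$.

**Asymptotic notation.** Limits are taken as $n\to\infty$. The matrix, the entry and $(r,\mu,p,\sigma)$ may depend on $n$. We write $L=\log n$. Constants in $\lesssim$ depend only on $c_0$ and the constant $\tau$ below. "With high probability" (w.h.p.) means with probability $1-O(n^{-100})$. In all such bounds, a union over polynomially many events changes only the constants.

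## 3 Inferential procedure and main results

### 3.1 Background: the de-biased intervals

Fix $\tau>2$ and set $\lambda=\tau\sigma\sqrt{np}$. This covers the choices in both the theory and the experiments of [1]. The procedure is
$$Z\in\arg\min_{Z'}\ \tfrac12\|\mathcal P_\Omega(Z'-M)\|_{\rm F}^2+\lambda\|Z'\|_*,\qquad M^{\sf d}=\mathcal P_{\text{rank-}r}\big[Z-p^{-1}\mathcal P_\Omega(Z-M)\big].\tag{3.1}$$
Let $\hat U,\hat V$ hold the top $r$ singular vectors of $Z$. The oracle variance $v^\star_{ij}=\sigma^2h_{ij}/p$ is estimated by $v_{ij}=\sigma^2(\|\hat U_i\|^2+\|\hat V_j\|^2)/p$. For fixed $\alpha\in(0,1)$, the interval is
$$\mathsf{CI}_{ij}=\big[M^{\sf d}_{ij}\pm z_\alpha\sqrt{v_{ij}}\big],\qquad z_\alpha=\Phi^{-1}(1-\alpha/2).$$

In Theorems 1 and 2, $Z$ is unique and has rank $r$ with probability tending to one. The theorems therefore also cover global minimizers of the factored program in [1].

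### 3.2 Main results: distributional characterization

Define a variance inflation and a standardized bias by
$$\gamma_{ij}=\frac{\tau^2(1-p)n}{p}\,\frac{\|\pi^{ij}\circ UV^\top\|_{\rm F}^2}{\|\pi^{ij}\|_{\rm F}^2},\qquad\nu_{ij}=\Big(\frac{\sigma^2n}{p}\Big)^2\frac{[U\Sigma^{-3}V^\top]_{ij}}{\sqrt{v^\star_{ij}}}.$$
Also set
$$\eta=L\sqrt{K/(np)},\qquad w=1+KL^2/\sqrt{np}.$$

**Theorem 1 (Distribution of an entry).** *Suppose that*
$$w^8(\eta+1/\theta)\to0.\tag{3.2}$$
*Then, for each entry $(i,j)$,*
$$M^{\sf d}_{ij}-M^\star_{ij}=\Big[\mathcal P_T\Big(N+\frac\lambda p\,\Xi\circ UV^\top\Big)\Big]_{ij}-\Big(\frac{\sigma^2n}{p}\Big)^2[U\Sigma^{-3}V^\top]_{ij}+o_{\mathbb P}\Big(\sigma\sqrt{\frac K{np}}\Big).\tag{3.3}$$
*If the entry is regular, then*
$$\mathbb P\{M^\star_{ij}\in\mathsf{CI}_{ij}\}=\Phi\Big(\frac{\nu_{ij}+z_\alpha}{\sqrt{1+\gamma_{ij}}}\Big)-\Phi\Big(\frac{\nu_{ij}-z_\alpha}{\sqrt{1+\gamma_{ij}}}\Big)+o(1).\tag{3.4}$$

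Since $\|UV^\top\|_\infty\le K/n$ and $\|U_i\|\|V_j\|\le h_{ij}/2\le K/n$, we have
$$\gamma_{ij}\le\gamma^\star:=\tau^2(1-p)\frac{K^2}{np},\qquad|\nu_{ij}|\le\nu^\star:=\frac{\sqrt{K/2}}{\theta^3}.\tag{3.5}$$
When $np\ge K^2L^4$, we have $w\le2$ and $\eta\le1/L$. This gives the following improvement of (1.1).

**Corollary 1.** *If $np\ge(\mu r)^2\log^4n$ and $\theta/(\mu r)^{1/6}\to\infty$, then the coverage of every regular entry tends to $1-\alpha$, whatever the condition number.*

### 3.3 Lower bounds and sharp thresholds

One matrix attains both bounds in (3.5). Let $\mu$ and $n_0=n/K$ be integers, and split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_K$ of size $n_0$. The *block matrix* is
$$M^\star=\sigma_{\min}UU^\top,\qquad U=V=n_0^{-1/2}\,[\mathbf 1_{I_1},\dots,\mathbf 1_{I_r}].\tag{3.6}$$
It is $\mu$-incoherent with $\kappa=1$. For a nonzero entry, $h_{ij}=2K/n$, and $\pi^{ij}$ is supported on a diagonal block where $UV^\top$ equals $K/n$. Hence $\gamma_{ij}=\gamma^\star$ and $\nu_{ij}=\nu^\star$.

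Theorem 1 already yields counterexamples. Take $\mu=1$, $r=\sqrt n$ and $np=r^{1.9}$. Then (3.2) holds whenever $\theta\ge\sqrt r$, so the coverage tends to zero at every noise level allowed by (1.1). At high SNR, the next theorem reaches nearly linear sample sizes.

**Theorem 2 (Failure below the quadratic sample size).** *Suppose that $p\le1/2$, $np\ge K\log^5n$ and $\theta\ge n^2$. For each nonzero entry of the block matrix,*
$$\mathbb P\{M^\star_{ij}\in\mathsf{CI}_{ij}\}=2\Phi\Big(\frac{z_\alpha}{\sqrt{1+\gamma^\star}}\Big)-1+o(1).$$

Let $\mathcal C(\underline\theta)$ be the set of pairs consisting of a $\mu$-incoherent rank-$r$ matrix with $\theta\ge\underline\theta$ and one of its regular entries.

**Theorem 3 (Sharp thresholds).** *Suppose that $\mu$ and $n/K$ are integers, $p\le1/2$, $np\ge K\log^5n$ and $\log K/\log\log n\to\infty$. Then*
$$\sup_{\mathcal C(\underline\theta)}\big|\mathbb P\{M^\star_{ij}\in\mathsf{CI}_{ij}\}-(1-\alpha)\big|\to0\quad\Longleftrightarrow\quad\frac{np}{(\mu r)^2}\to\infty\ \text{ and }\ \frac{\underline\theta}{(\mu r)^{1/6}}\to\infty .$$
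*If either ratio tends to zero, the infimum of the coverage over $\mathcal C(\underline\theta)$ tends to zero.*

*Proof.* If $np\gtrsim K^2$, then $w\lesssim L^2$ and $\eta\lesssim L/\sqrt K$, so (3.2) holds whenever $\theta\ge K^{1/7}$. Sufficiency follows by applying (3.4) and (3.5) to an arbitrary sequence in the class.

For the other claims we may pass to subsequences. If $np/K^2$ is bounded, apply Theorem 2 with $\theta=\max\{\underline\theta,n^2\}$. The coverage stays below $1-\alpha$ by a constant, and it vanishes if $np/K^2\to0$.

If $np\gtrsim K^2$ and $\underline\theta/K^{1/6}$ is bounded, apply Theorem 1 to the block matrix with $\theta=\max\{\underline\theta,K^{1/7}\}$. Then $\nu^\star$ is bounded away from zero, and it diverges if $\underline\theta/K^{1/6}\to0$. Formula (3.4) gives the same two conclusions. ∎

### 3.4 Some intuition

The penalty shifts $Z$ by about $-(\lambda/p)UV^\top$. The de-biasing step sees this shift only on $\Omega$, so it removes the shift on average and leaves the fluctuation $(\lambda/p)\,\Xi\circ UV^\top$. An entry of the shift can be as large as $\tau\sigma K/\sqrt{np}$. This is negligible next to $\sigma$ exactly when $np/K^2\to\infty$. Because $\lambda$ is proportional to $\sigma$, the comparison does not depend on the noise level.

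For the second threshold, consider rank one and $p=1$. Noise multiplies the top singular value by about $1+\theta^{-2}$, and the product of the two singular vector overlaps is about $1-\theta^{-2}$ [13]. The effects nearly cancel, leaving the factor $1-\theta^{-4}$. An entry can lie $\theta\sqrt{K/2}$ standard errors from zero, so its bias can be $\sqrt{K/2}/\theta^3$ standard errors.

## 4 Prior art

**Matrix completion.** Nuclear norm minimization recovers a noiseless matrix from a number of samples linear in $r$, up to logarithms [3, 4, 5]. Cai, Lu and You [7] recently obtained such a guarantee for Riemannian methods. Matrices like (3.6) are the usual hard instances for recovery [4]. Chen [5] showed that recovery needs no separate bound on $\|UV^\top\|_\infty$. That quantity does govern the extra variance in Theorem 1. The analysis of the noisy convex program on which [1] rests is due to Chen, Chi, Fan, Ma and Yan [2].

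**Entrywise inference.** Xia and Yuan [8] de-bias by sample splitting. They assume an initial estimate with entrywise error $o(\sigma)$, which is the same comparison as in Section 3.4. Their initializer needs a sample size cubic in $\mu r$, and their SNR condition has exponent $1/2$. Other procedures refit by least squares [9, 10]. Extra variance from subsampling is known for spectral estimators, where it scales with the signal [1, 11]. These works give sufficient conditions. We know of no earlier necessary condition on the sample size for (3.1) beyond that for recovery.

**De-biasing in other models.** The closest precedent for our first threshold is the "variance spike" of Bellec and Zhang [12]. In linear regression with Gaussian design, they show that a large initial error in the target direction inflates the variance of the de-biased estimate. The shrinkage factor behind our second threshold is classical for fixed rank and full observation [13]. Here it must be established entrywise, with growing rank and missing data, for the solution of (3.1).

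**Techniques.** We use leave-one-out sequences in the manner of [2, 6, 14], contour expansions of spectral projections as in [8], and the standard Schur complement argument for the semicircle law.

## 5 Architecture of the proof

This section proves Theorem 1 from several lemmas. Theorem 2 is proved in Appendix F.

Rescale so that $\sigma^2=p/n$. Then $\lambda/p=\tau$, $\sigma_{\min}=\theta$, and the entries of $N$ have variance $1/n$. Set $s=\sqrt K/n$, the order of the standard error, and $\beta=\sqrt{KL/n}$. We often use
$$\eta=\beta\sqrt{L/p},\qquad\eta\sqrt{KL}\le w,\qquad\beta^2\sqrt{n/p}\le w,\qquad\eta\beta^2\le ws.\tag{5.1}$$

### 5.1 A fixed-point equation

Let $\mathcal S_\tau$ soft-threshold the singular values at $\tau$, and define
$$F(W)=\mathcal S_\tau(M^\star+W)-M^\star,\qquad F^{\sf d}(W)=\mathcal P_{\text{rank-}r}(M^\star+W)-M^\star .$$

**Lemma 1.** *Suppose that $\theta>2\tau$, $\|W\|<\tau$ and*
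$$W=N-\Xi\circ F(W).\tag{5.2}$$
*Suppose also that the top $r$ right singular vectors $\hat V$ of $M^\star+W$ obey $\|\hat V^\top\mathrm{diag}(\Xi_k)\hat V\|<1$ for all $k$. Then $Z=M^\star+F(W)$ is the unique minimizer in (3.1), it has rank $r$, and $M^{\sf d}-M^\star=F^{\sf d}(W)$.*

*Proof.* Equation (5.2) says that $Z-p^{-1}\mathcal P_\Omega(Z-M)=M^\star+W$. Thus $Z$ is a fixed point of the proximal gradient map, and hence a minimizer. The formula for $M^{\sf d}$ follows, and Weyl's inequality gives the rank.

All minimizers agree on $\Omega$, so they share the subgradient $(M^\star+W-Z)/\tau$. This matrix has exactly $r$ singular values equal to one, with right singular vectors $\hat V$. The rows of every minimizer therefore lie in the span of $\hat V$. Since $\hat V^\top(I+\mathrm{diag}(\Xi_k))\hat V\succ0$, each such row is determined by its observed entries. ∎

### 5.2 A representation free of the condition number

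Until Appendix F, we identify an $n\times n$ matrix $B$ with its dilation $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$, and the column index $j$ with $n+j$. Then $M^\star=Q\Lambda Q^\top$, where
$$Q=\tfrac1{\sqrt2}\begin{pmatrix}U&U\\V&-V\end{pmatrix},\qquad\Lambda=\mathrm{diag}(\Sigma,-\Sigma),\qquad\|Q\|_{2,\infty}\le\sqrt{K/n}.$$
Put $P=QQ^\top$ and $S=Q\,\mathrm{sgn}(\Lambda)Q^\top$, the dilation of $UV^\top$. With $\mathrm{sym}(B)=(B+B^\top)/2$, define
$$\mathcal L(B)=BQ^\top+QB^\top-Q\,\mathrm{sym}(Q^\top B)Q^\top,$$
so that $\mathcal P_T(W)=\mathcal L(WQ)$.

Given $\rho\ge12$ and $\|W\|\le3$, form the Krylov matrix
$$X(W)=[\,Q,\ WQ,\ \rho^{-1}W^2Q,\ \rho^{-2}W^3Q,\ \dots].$$
It has $2n$ rows in $\ell^2$. Its column blocks are denoted $X_{[0]},X_{[1]},\dots$, and it belongs to
$$\mathcal X=\{X:\ X_{[0]}=Q,\ \|X\|\le4\}.$$
Let $\bar X\in\mathcal X$ be obtained by replacing each $W^k$ with $m_k$, the $k$th moment of the semicircle law on $[-2,2]$.

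**Lemma 2 (Spectral representation).** *Let $\theta>\max\{16\rho,2\tau\}$. There are maps $R^{\sf d},R^F$ from $\mathcal X$ to real symmetric operators, each obeying*
$$\|R(X)\|\lesssim\rho/\theta,\qquad\|R(X)-R(X')\|\lesssim(\rho/\theta)\,\|Q^\top(X-X')\|,$$
*where the second bound also holds with Frobenius norms on both sides. If $\|W\|<\min\{3,\tau\}$ and $X=X(W)$, then*
$$F^{\sf d}(W)=\mathcal L(X_{[1]})+XR^{\sf d}(X)X^\top,\qquad F(W)=-\tau S+\mathcal L(X_{[1]})+XR^F(X)X^\top .$$
*The projection onto the $2r$ outlying eigenvectors of $M^\star+W$ is $\hat P=P+XR^PX^\top$, with $\|R^P\|\lesssim1/\theta$. Finally,*
$$\bar XR^{\sf d}(\bar X)\bar X^\top=-Q\Lambda^{-3}Q^\top.\tag{5.3}$$

*Proof.* See Appendix B. ∎

### 5.3 Key lemmas for Theorem 1

For $1\le a\le2n$, let $D_a=\mathrm{diag}(\Xi_a)$. Obtain $N^{(a)}$ and $\Xi^{(a)}$ by zeroing row and column $a$. Two quantities measure how the sampling pattern interacts with a matrix:
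$$\psi(X)=\max_a\|X^\top D_aX\|,\qquad\chi(X,X')=\sup_{\|B\|_{\rm F}\le1}\|(\Xi\circ XB^\top)X'\|_{\rm F}.$$
Here and below, matrix products bind more tightly than $\circ$. Write $X^0=X(N)$ and $X^{0,(a)}=X(N^{(a)})$.

**Lemma 3 (The noise alone).** *Suppose that $\eta\to0$. Then w.h.p.*
$$\|X^0\|_{2,\infty}+\max_a\|X^0-X^{0,(a)}\|_{\rm F}\lesssim\beta,\qquad\psi(X^0)+\chi(Q,Q)\lesssim\eta.\tag{5.4}$$
*Moreover, $\|X^0_i\|+\|X^0_j\|=O_{\mathbb P}(\sqrt{K/n})$. For deterministic $B$ with $\|B\|\lesssim1$,*
$$\|\Xi\circ X^0BX^{0\top}\|+\chi(X^0,X^0)+\|Q^\top(X^0-\bar X)\|=O_{\mathbb P}(\eta),\tag{5.5}$$
$$[X^0BX^{0\top}-\bar XB\bar X^\top]_{ij}=O_{\mathbb P}(ws).\tag{5.6}$$

*Proof.* See Appendix C. ∎

Under (3.2) we can choose $\zeta$ with $\zeta/w\to\infty$ and $\zeta^8(\eta+1/\theta)\to0$. For the proof of Theorem 1, set
$$\rho=\zeta^4,\qquad\epsilon=\zeta^2\eta .$$
In particular, $\rho/\theta\le1/\rho$ for large $n$.

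**Lemma 4 (The fixed point).** *Under (3.2), with probability tending to one, (5.2) has a solution with $\|W\|<\min\{3,\tau\}$ such that $X=X(W)$ and $H=X-X^0$ obey*
$$\|H\|\le2\epsilon,\qquad\|H\|_{2,\infty}\le2\epsilon\beta,\qquad\|H\|_{\rm F}\le2\zeta\eta\sqrt K,$$
$$\psi(X)\lesssim\eta,\qquad\|\Xi\circ XR^F(X)X^\top\|\lesssim\eta/\zeta .$$
*On the same event, $\|H-H^{(a)}\|_{\rm F}\le2\epsilon\beta$ for every $a$, where $H^{(a)}$ is a function of $(N^{(a)},\Xi^{(a)})$.*

*Proof.* See Appendix D. ∎

**Lemma 5 (Only the shrinkage feeds back).** *For this solution,*
$$[\mathcal P_T(W)]_{ij}=[\mathcal P_T(N+\tau\,\Xi\circ S)]_{ij}+o_{\mathbb P}(s).$$

*Proof.* See Appendix E. ∎

**Lemma 6 (Approximate Gaussianity).** *For a regular entry under (3.2), and for a nonzero entry in Theorem 2,*
$$\frac{[\mathcal P_T(N+\tau\,\Xi\circ S)]_{ij}}{\sqrt{v^\star_{ij}(1+\gamma_{ij})}}\Rightarrow\mathcal N(0,1).$$

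*Proof.* The numerator is the sum, over the $n^2$ positions $e$, of the independent centered variables $x_e=\pi^{ij}_e(N_e+\tau S_e\xi_e)$. We have $\sum_e(\pi^{ij}_e)^2=h_{ij}-\|U_i\|^2\|V_j\|^2$, so the total variance is $(1+o(1))v^\star_{ij}(1+\gamma_{ij})$.

Next, $\|\pi^{ij}\|_\infty\lesssim K/n$, $\mathbb EN_e^4=3/(n^2p)$ and $\mathbb E\xi_e^4\le(1-p)/p^3$. These give
$$\mathbb Ex_e^4\lesssim\frac{K^2}{n^2}\Big(\frac1{np}+\frac{K^2}{n^2p^2}\Big)\mathbb Ex_e^2 .$$
The Lyapunov ratio is therefore $\lesssim\frac K{np}\cdot\frac{1+K^2/(np)}{1+\gamma_{ij}}$. This is $O(\eta^2w^2)$ in the first case and $O(K/(np))$ in the second. Both tend to zero. ∎

### 5.4 Proof of Theorem 1

Take $W$ from Lemma 4. By Lemma 2, $\|\hat PD_a\hat P\|\lesssim\psi(X)\to0$, so Lemma 1 applies. Hence
$$M^{\sf d}-M^\star=\mathcal P_T(W)+XR^{\sf d}(X)X^\top .$$
Lemma 5 handles the first term. In the second, replace $X$ by $X^0$ and $R^{\sf d}(X)$ by $R^{\sf d}(\bar X)$. By Lemma 4 and (5.5), this changes the $(i,j)$ entry by $O_{\mathbb P}(\epsilon\beta^2/\rho)=O_{\mathbb P}(ws/\zeta^2)$. Then (5.6) and (5.3) give
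$$[XR^{\sf d}(X)X^\top]_{ij}=-[U\Sigma^{-3}V^\top]_{ij}+o_{\mathbb P}(s).$$
This proves (3.3).

For $a\in\{i,j\}$, Lemmas 3 and 4 and (5.1) give $\|X_a\|=O_{\mathbb P}(\zeta^3\sqrt{K/n})$. Thus $\hat P_{aa}-P_{aa}=O_{\mathbb P}(\zeta^6K/(n\theta))=o_{\mathbb P}(K/n)$. At a regular entry, $v_{ij}/v^\star_{ij}\to1$ in probability and $s\lesssim\sqrt{v^\star_{ij}}$. Formula (3.4) now follows from Lemma 6, since convergence of distribution functions to $\Phi$ is uniform. ∎

## 6 Discussion

For regular entries, the exponents $3$ and $1/2$ in (1.1) can be lowered to $2$ and $1/6$, and no further. The dependence on $\kappa$ can be removed. The scope of these conclusions is as follows.

- *Other procedures.* The lower bounds concern the intervals of [1] with $\tau>2$. They are not information-theoretic. Expansion (3.3) identifies the two terms that a modified procedure would have to remove.
- *Typical entries.* The thresholds are worst-case statements. The nonzero entries of (3.6) form a fraction $1/(\mu^2r)$ of all entries, and a flatter $UV^\top$ has smaller $\gamma_{ij}$.
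- *Small rank or leverage.* When $\mu r$ is polylogarithmic, Corollary 1 carries an extra factor $\log^4n$. We make no coverage claim for entries with $h_{ij}=o(\mu r/n)$, some of which are covered by [1].

## Appendix A: Preliminaries

### A.1 Standard tools

**(T1)** [15, Theorems 4.1.1 and 6.1.1]. Let $B_k$ be independent centered matrices of dimension polynomial in $n$. Let $v$ be the larger of $\|\sum\mathbb EB_kB_k^\top\|$ and $\|\sum\mathbb EB_k^\top B_k\|$. If $\|B_k\|\le b$, then $\|\sum B_k\|\lesssim\sqrt{vL}+bL$, both w.h.p. and in root mean square. For a Gaussian or Rademacher series, the bound is $\sqrt{vL}$.

**(T2)** [16, Section 3], with Chernoff's bound for the row and column counts. If $np/L\to\infty$ and $\tau_0>2$ is fixed, then $\mathbb P\{\|N\|>\tau_0\}\le Cne^{-cnp}$. A fixed $d\times d$ submatrix of $\Xi$ with $dp/L\to\infty$ has norm $\lesssim\sqrt{d/p}$ w.h.p. We fix $\tau_0\in(2,\min\{3,\tau\})$.

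**(T3)** [17, Theorem 2.2]. If $f$ is a polynomial map into a normed space and $g,g'$ are independent standard Gaussian vectors, then $\mathbb E\|f(g)-\mathbb Ef(g)\|\le2\,\mathbb E\|Df(g)[g']\|$.

**(T4)** [18]. For fixed $B$ and standard Gaussian $g$, w.h.p. $|g^\top Bg-\operatorname{tr}B|\lesssim L\|B\|_{\rm F}$.

**(T5)** [3, Theorem 4.1]. If $KL/(np)\to0$, then w.h.p. $\|\mathcal P_T(\Xi\circ B)\|_{\rm F}\lesssim\sqrt{KL/(np)}\,\|B\|_{\rm F}$ for all $B\in T$.

### A.2 Deterministic bounds

Direct calculation gives
$$[(\Xi\circ XX'^\top)X'']_a=X_a\,X'^\top D_aX''.\tag{A.1}$$
Also, $\chi(X,X')$ is the spectral norm of the block matrix $[\xi_{ab}X_b'^\top X_a]_{a,b}$. It therefore obeys the triangle inequality in each argument.

For vectors $x_a,y_b$ we have $|\sum\xi_{ab}\langle x_a,y_b\rangle|\le\|\Xi\|(\sum\|x_a\|^2)^{1/2}(\sum\|y_b\|^2)^{1/2}$. Taking these vectors to be scalar multiples, or tensor products, of rows gives
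$$\max\{\|\Xi\circ XX'^\top\|,\ \chi(X,X')\}\le\|\Xi\|\,\|X\|_{2,\infty}\|X'\|_{2,\infty}.\tag{A.2}$$
The first bound holds with any matrix in place of $\Xi$.

Suppose that $\|X\|\le4$, $\|X^\top D_aX\|\le1$ and $\|X'-X\|\lesssim\beta$. Since $\xi_{ab}^2\le(2+\xi_{ab})/p$,
$$\|D_aX\|\lesssim p^{-1/2},\qquad\|X'^\top D_aX'-X^\top D_aX\|\lesssim\beta/\sqrt p+\beta^2/p\lesssim\eta.\tag{A.3}$$
Column $b$ of $\Xi\circ XB^\top$ is $D_bXB_b^\top$. Hence, if $\|X\|\le4$ and $\psi(X)\le1$, then for every $X''$,
$$\chi(X,X'')\lesssim\|X''\|/\sqrt p.\tag{A.4}$$

### A.3 Bounds for one row

If $X$ is independent of row $a$ of $(N,\Xi)$, then w.h.p.
$$\|N_aX\|\lesssim\sqrt{L/n}\,\|X\|_{\rm F}+\frac L{\sqrt{np}}\|X\|_{2,\infty},\tag{A.5}$$
$$\|X^\top D_aX\|\lesssim\sqrt{L/p}\,\|X\|\|X\|_{2,\infty}+\frac Lp\|X\|_{2,\infty}^2.\tag{A.6}$$
For (A.5), the vector is conditionally Gaussian with mean square $(np)^{-1}\sum_b\delta_{ab}\|X_b\|^2$. Bernstein's inequality bounds this sum by a constant times $p\|X\|_{\rm F}^2+L\|X\|_{2,\infty}^2$. Inequality (A.6) is (T1), applied in the span of the rows of $X$. Its right side is $O(\eta)$ when $\|X\|\le4$ and $\|X\|_{2,\infty}\lesssim\beta$.

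## Appendix B: Proof of Lemma 2

Let $\iota_k$ be the inclusion of block $k$, so that $X\iota_k=X_{[k]}$. For $X\in\mathcal X$ define
$$u(z)=\iota_0+\sum_{k\ge1}\rho^{k-1}z^{-k}\iota_k,\qquad B(z)=\mathrm{sym}(Q^\top Xu)-I,$$
$$\Pi_0=(z\Lambda^{-1}-I)^{-1},\qquad\Pi=(\Pi_0^{-1}-B)^{-1},\qquad\Theta=u\Pi u^\top .$$
We take $z$ on the boundaries of $\mathcal D_\pm=\{|z|>\theta/4,\ \pm\operatorname{Re}z>0\}$. There $\|\Pi_0\|\le4/3$ and $\|B\|\le8/|z|\le1/4$, so $\|\Pi\|\le2$.

Write $O^*(x)$ for a function of $X$ whose norm is $O(x)$ and which is $O(x)$-Lipschitz in $Q^\top X$, in both the spectral and Frobenius norms. Such bounds multiply, and the resolvent identity gives $\Pi=O^*(1)$. Put $B_1=\mathrm{sym}(Q^\top X_{[1]})$. From $\Pi=\Pi_0+\Pi_0B\Pi_0+\Pi_0B\Pi_0B\Pi$ we obtain
$$\Theta=\iota_0\Pi_0\iota_0^\top+z^{-1}\big(\iota_1\Pi_0\iota_0^\top+\iota_0\Pi_0\iota_1^\top+\iota_0\Pi_0B_1\Pi_0\iota_0^\top\big)+O^*(\rho/|z|^2).\tag{B.1}$$

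For $X=X(W)$ we have $Xu=z(z-W)^{-1}Q$. The Woodbury identity gives
$$(z-M^\star-W)^{-1}-(z-W)^{-1}=z^{-1}X\Theta X^\top .$$
The matrix $M^\star+W$ has $2r$ eigenvalues of modulus at least $\theta-3$, and its other eigenvalues lie in $[-3,3]$. Let $\oint$ denote the normalized Cauchy integral, over $|z|=\theta/4$ unless indicated otherwise. Then
$$F^{\sf d}(W)=-X\Big(\oint\Theta\Big)X^\top,\qquad\hat P=-X\Big(\oint z^{-1}\Theta\Big)X^\top,$$
$$\frac{F^{\sf d}(W)-F(W)}\tau=X\Big(\oint_{\partial\mathcal D_+}z^{-1}\Theta-\oint_{\partial\mathcal D_-}z^{-1}\Theta\Big)X^\top .$$
The last identity holds because its left side is the difference of the projections onto the positive and negative outliers. All three integrals define real symmetric operators for every $X\in\mathcal X$.

Inside the circle, $\Pi_0$ is analytic with $\Pi_0(0)=-I$. Hence (B.1) gives
$$-\oint\Theta=\iota_1\iota_0^\top+\iota_0\iota_1^\top-\iota_0B_1\iota_0^\top+O^*(\rho/\theta),\qquad-\oint z^{-1}\Theta=\iota_0\iota_0^\top+O^*(1/\theta).$$
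The two remainders define $R^{\sf d}$ and $R^P$.

For the third integral, use $z^{-1}\Pi_0=(z-\Lambda)^{-1}-z^{-1}I$ and $\Theta-\iota_0\Pi_0\iota_0^\top=O^*(1/|z|)$. The result is $\iota_0\,\mathrm{sgn}(\Lambda)\iota_0^\top+O^*(1/\theta)$. Subtracting $\tau$ times this remainder from $R^{\sf d}$ defines $R^F$.

Finally, $\bar X_{[1]}=0$ and $\bar Xu=zm(z)Q$, where $m(z)=\sum_km_kz^{-k-1}$ solves $m+1/m=z$. Substitute $z=\omega+1/\omega$ and $m=1/\omega$. For each diagonal entry $\ell$ of $\Lambda$,
$$\oint\frac{zm^2}{m-1/\ell}\,dz=\oint\frac{1-\omega^{-4}}{1-\omega/\ell}\,d\omega=-\ell^{-3},$$
since the new contour encloses $0$ but not $\ell$. This is (5.3). ∎

## Appendix C: Proof of Lemma 3

Put $A=N/6$ and $Y=[Q,AQ,A^2Q,\dots]$, and define $Y^{(a)}$ from $N^{(a)}$ in the same way. Let $\bar Y_{[k]}=6^{-k}m_kQ$. Then $X^0_{[k]}=c_kY_{[k]}$ and $\bar X_{[k]}=c_k\bar Y_{[k]}$, with weights $0<c_k\le12\cdot2^{-k}$.

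### C.1 Rows and diagonal entries

Work on the event $\|N\|\le3$. We have $Y=[Q,AY]$ and $\|A\|\le1/2$, and row $a$ of $Y^{(a)}$ is $[Q_a,0,\dots]$. Therefore
$$\|Y-Y^{(a)}\|_{\rm F}\lesssim\|N_aY^{(a)}\|+\|Q_a\|,\qquad\|Y_a\|\le\|Q_a\|+\|Y-Y^{(a)}\|_{\rm F}.\tag{C.1}$$
Let $\phi=\max_a\|Y-Y^{(a)}\|_{\rm F}$. Then $\|Y^{(a)}\|_{2,\infty}\le\beta+2\phi$ and $\|Y^{(a)}\|_{\rm F}\lesssim\sqrt K$. By (A.5), $\phi\lesssim\beta+\eta(\beta+\phi)$, so $\phi\lesssim\beta$. Next, (A.6) for $Y^{(a)}$ and (A.3) give $\psi(Y)\lesssim\eta$.

The conditional mean of $\|N_aY^{(a)}\|^2$ is at most $\|Y^{(a)}\|_{\rm F}^2/n$. Thus (C.1) also gives
$$\mathbb E\big[\|Y_a\|;\ \|N\|\le3\big]\lesssim\sqrt{K/n}.\tag{C.2}$$

For $|z|=6$, let $G=(z-N)^{-1}$ and $G^{(a)}=(z-N^{(a)})^{-1}$. The Schur complement formula gives
$$G_{aa}-m=G_{aa}\,m\,\big(N_aG^{(a)}N_a^\top-m\big),\qquad|G_{aa}m|\le1/12 .$$
W.h.p. each row has $np+O(\sqrt{npL})$ observed positions. The corresponding principal submatrix of $G^{(a)}$ has Frobenius norm $O(\sqrt{np})$. Also, $G-G^{(a)}$ has rank at most two and bounded norm. Hence (T4) gives
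$$N_aG^{(a)}N_a^\top=\frac1{np}\sum_b\delta_{ab}G_{bb}+O(L/\sqrt{np}).$$
It follows that $\max_a|G_{aa}-m|\le\frac16\max_a|G_{aa}-m|+O(\eta)$. A net of $n$ points makes this uniform on the circle. By Cauchy's formula, w.h.p.
$$\sup_{a,k}|(A^k)_{aa}-6^{-k}m_k|\lesssim\eta.\tag{C.3}$$
Let $\mathcal E$ be the event on which the high-probability bounds of this subsection and (T2) hold.

### C.2 Reduction to pairs of blocks

Fix a $2r\times2r$ matrix $B$ with $\|B\|\le1$. For $2n\times2r$ matrices $J,J'$, define
$$\mathcal B_1(J,J')=\Xi\circ JBJ'^\top,\qquad\mathcal B_2(J,J')=[\xi_{ab}J_b'^\top J_a]_{a,b},\qquad\mathcal B_3(J,J')=J_iBJ_j'^\top .$$
We show that, uniformly over $k,l\le20L$,
$$\mathbb E\|\mathcal B_1(Y_{[k]},Y_{[l]})\|+\mathbb E\|\mathcal B_2(Y_{[k]},Y_{[l]})\|+\mathbb E\|Q^\top(Y_{[k]}-\bar Y_{[k]})\|\lesssim\eta,\tag{C.4}$$
$$\mathbb E\big|\mathcal B_3(Y_{[k]},Y_{[l]})-\mathcal B_3(\bar Y_{[k]},\bar Y_{[l]})\big|\lesssim s+\eta K/n.\tag{C.5}$$
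Summing with the weights $c_k,c_l$ and applying Markov's inequality then proves (5.5) and (5.6). On $\mathcal E$, the blocks with index above $20L$ contribute only $O(n^{-10})$.

Since $np/L^2\to\infty$, (T2) and the crude bound $\mathbb E\|N\|_{\rm F}^{400L}\le e^{CL^2}$ give $\mathbb E\max\{1,\|A\|\}^{200L}\le2$. By Hölder's inequality, $\mathcal E^c$ contributes $O(n^{-10})$ to every unconditional expectation below.

### C.3 Conditional means

Given $\Omega$, the law of $N$ is invariant under conjugation by diagonal sign matrices. Hence $\mathbb E[A^k\mid\Omega]$ is diagonal. For the same reason, when $a\ne b$,
$$\mathbb E\big[(Y_{[k]})_a^\top(Y_{[l]})_b\mid\Omega\big]=\mathbb E\big[(A^k)_{aa}(A^l)_{bb}\mid\Omega\big]Q_a^\top Q_b+\mathbb E\big[(A^k)_{ab}(A^l)_{ab}\mid\Omega\big]Q_b^\top Q_a.\tag{C.6}$$

Let $\mathcal B$ be $\mathcal B_1$ or $\mathcal B_2$. The matrix $\mathcal B(Q,Q)$ is a sum over independent pairs $\{a,b\}$. Its summand bound and its variance parameter in (T1) are both $O(K/(np))$. Thus $\|\mathcal B(Q,Q)\|\lesssim\eta$, w.h.p. and in root mean square. In particular $\chi(Q,Q)\lesssim\eta$, which completes (5.4).

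The first term in (C.6) contributes an average of diagonal rescalings of $\mathcal B(Q,Q)$. The second is bounded by the Schur test, because $\sum_b|(A^k)_{ab}(A^l)_{ab}|\le\|A\|^{k+l}$. Together,
$$\big\|\mathbb E[\mathcal B(Y_{[k]},Y_{[l]})\mid\Omega]\big\|\le\Big(\|\mathcal B(Q,Q)\|+\frac K{np}\Big)\mathbb E\big[\|A\|^{k+l}\mid\Omega\big].$$
The right side has expectation $O(\eta)$. By (C.3), the conditional mean of $Q^\top(Y_{[k]}-\bar Y_{[k]})$ also has expected norm $O(\eta)$.

For $\mathcal B_3$, exchangeability of the $n$ column indices gives $\mathbb E|(A^k)_{ij}(A^l)_{ij}|\le2/n$. By (C.3) and (C.6), its conditional mean differs from $\mathcal B_3(\bar Y_{[k]},\bar Y_{[l]})$ by $O(\eta K/n)$ in expected absolute value.

### C.4 Conditional fluctuations

Apply (T3) to the noise, with $\Omega$ fixed. Let $A'$ be a conditionally independent copy of $A$. The derivative of $Y_{[k]}$ is
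$$\dot Y_{[k]}=\sum_{t<k}A^{k-1-t}A'Y_{[t]} .$$
Condition on $(\Omega,N)\in\mathcal E$. For every $J$,
$$\operatorname{Var}\langle J,A'Y_{[t]}\rangle\lesssim\frac1{np}\sum_{a,b}\delta_{ab}\langle J_a,(Y_{[t]})_b\rangle^2\le\frac{\|Y\|^2+\psi(Y)}n\|J\|_{\rm F}^2 .$$
Since $\|A\|\le1/2$, the matrix $\dot Y_{[k]}$ is centered Gaussian with covariance $\preceq(C/n)I$. By Jensen's inequality, in the expected norm of any linear image we may replace it by $\sqrt{C/n}\,\Gamma$, where $\Gamma$ has independent standard Gaussian entries.

By the product rule and transposition, it remains to bound the maps at $(\Gamma,J)$ with $J=Y_{[l]}$. For $\mathcal B_1$, absorb $B$ into $J$. The two variance matrices in (T1) are then
$$\mathcal B_1:\quad\mathrm{diag}\big(\|D_aJ\|_{\rm F}^2\big)_a\quad\text{and}\quad\Xi^2\circ JJ^\top,$$
$$\mathcal B_2:\quad2r\,\mathrm{diag}\big(J^\top D_a^2J\big)_a\quad\text{and}\quad(\Xi^2\circ JJ^\top)\otimes I .$$
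By (A.2) and (A.3), each has norm $\lesssim K/p+\|\Xi\|^2\beta^2\lesssim KL/p$. Both fluctuations therefore have expected norm $\lesssim\sqrt{L/n}\sqrt{KL/p}=\eta$.

The fluctuation of $Q^\top Y_{[k]}$ contributes $\lesssim n^{-1/2}\,\mathbb E\|Q^\top\Gamma\|\lesssim\sqrt{r/n}\le\eta$. That of $\mathcal B_3$ contributes $\lesssim n^{-1/2}\sqrt{K/n}=s$, by (C.2). This proves (C.4) and (C.5). ∎

## Appendix D: Proof of Lemma 4

For $X\in\mathcal X$, write
$$\Delta(X)=-\tau S+\mathcal L(X_{[1]})+XR^F(X)X^\top=XC(X)X^\top .$$
Here $C(X)$ is symmetric and is $O^*(1)$ in the sense of Appendix B. Let $\mathsf D$ multiply block $0$ by $1$ and every other block by $1/\rho$, so that $X(W)$ solves $X=[Q,WX\mathsf D]$. Put
$$\mathcal T(X)=(\Xi\circ\Delta(X))X\mathsf D .$$
We seek a fixed point of $X\mapsto[Q,\ NX\mathsf D-\mathcal T(X)]$.

We work on the event where (T2) and (5.4) hold and where the left side of (5.5) is at most $\zeta\eta$ for both $B=C(\bar X)$ and $B=\rho R^F(\bar X)$. Its probability tends to one.

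### D.1 A Lipschitz estimate

For a large constant $C_1$, let
$$\mathcal U=\{X=X^0+H:\ H_{[0]}=0,\ \|H\|\le2\epsilon,\ \|H\|_{2,\infty}\le2\epsilon\beta,\ \psi(X)\le C_1\eta\}\subset\mathcal X .$$
We have $\|\Xi\|\beta^2\lesssim w$. Comparing with $X^0C(\bar X)X^{0\top}$ through (A.2) gives
$$\|\Xi\circ\Delta(X^0)\|\lesssim w\zeta\eta.\tag{D.1}$$
In the same way, for $X,X'\in\mathcal U$,
$$\|\Xi\circ\Delta(X)\|+\rho\|\Xi\circ XR^F(X)X^\top\|+\chi(X,X')\lesssim w\epsilon\le\zeta^3\eta.\tag{D.2}$$

We claim that
$$\|\mathcal T(X)-\mathcal T(X')\|_{\rm F}\lesssim\eta\|X-X'\|_{\rm F}\tag{D.3}$$
whenever $X\in\mathcal U$ and either $X'\in\mathcal U$, or $X'\in\mathcal X$ with $\|X-X'\|_{\rm F}\lesssim\beta$. In both cases $\psi(X')\lesssim\eta$ and $\chi(X,X')\lesssim\zeta^3\eta$. In the second case, this uses (A.3) and (A.4).

For symmetric $C,C'$,
$$XCX^\top-X'C'X'^\top=X\big((X-X')C\big)^\top+(XC-X'C')X'^\top .$$
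Together with (A.1), this gives
$$\big\|\big(\Xi\circ(XCX^\top-X'C'X'^\top)\big)X'\big\|_{\rm F}\le\chi(X,X')\|(X-X')C\|_{\rm F}+\psi(X')\|XC-X'C'\|_{\rm F}.\tag{D.4}$$
By (D.2) and (D.4), the map $X\mapsto(\Xi\circ\Delta(X))X$ has Lipschitz constant $O(\zeta^3\eta)$ on these pairs. Dividing by $\rho=\zeta^4$ proves (D.3) for the blocks $k\ge1$.

Block $0$ of $\mathcal T(X)$ is $(\Xi\circ\Delta(X))Q$. By (D.4), the part involving $R^F$ has Lipschitz constant $O(\zeta^3\eta/\rho)$. The linear part obeys
$$\|(\Xi\circ\mathcal L(B))Q\|_{\rm F}\le\big(2\psi(Q)+\chi(Q,Q)\big)\|B\|_{\rm F}\lesssim\eta\|B\|_{\rm F}.$$
This proves (D.3).

### D.2 Leave-one-out induction

Starting from $H^0=0$, set $X^t=X^0+H^t$ and
$$H^{t+1}=[\,0,\ \rho^{-1}NH^t-\mathcal T(X^t)\,].$$
Define $\mathcal T^{(a)}$, $H^{t,(a)}$ and $X^{t,(a)}$ in the same way from $(N^{(a)},\Xi^{(a)})$. To define them on every outcome, set $\mathcal T^{(a)}=0$ outside $\mathcal X$, and set $X^{0,(a)}=[Q,0]$ if $\|N^{(a)}\|>3$.

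These sequences are independent of row $a$ of $(N,\Xi)$. We may therefore assume that (A.5) and (A.6) hold for all of them with $t\le n$. Row $a$ of $H^{t,(a)}$ is zero.

We prove by induction that
$$\|H^t\|\le\epsilon,\quad\|H^t\|_{\rm F}\le\zeta\eta\sqrt K,\quad\|H^t\|_{2,\infty}\le\epsilon\beta,\quad\max_a\|H^t-H^{t,(a)}\|_{\rm F}\le\epsilon\beta.\tag{D.5}$$
Assume this at time $t$. Then $\|X^t-X^{t,(a)}\|_{\rm F}\lesssim\beta$, and the rows of both matrices have norm $O(\beta)$. By (A.6) and (A.3),
$$\|X^{t,(a)\top}D_aX^{t,(a)}\|\lesssim\eta,\qquad\psi(X^t)\le C_1\eta/2,$$
provided that $C_1$ was chosen large enough. Thus $X^t\in\mathcal U$. Also, (A.5) gives $\|N_aH^{t,(a)}\|\lesssim\epsilon\beta$, and (A.1) gives $\|\mathcal T(X^t)_a\|\lesssim\eta\|X^t_a\|$. Consequently,
$$\|H^{t+1}\|_{\rm F}\lesssim\zeta\eta\sqrt K/\rho+\eta\sqrt K,$$
$$\|H^{t+1}_a\|\le\rho^{-1}\big(\|N_aH^{t,(a)}\|+3\epsilon\beta\big)+\|\mathcal T(X^t)_a\|\lesssim\epsilon\beta/\rho+\eta\beta .$$
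By (D.1), (D.3) and (5.1),
$$\|H^{t+1}\|\lesssim\epsilon/\rho+\|\mathcal T(X^0)\|+\eta\|H^t\|_{\rm F}\lesssim\epsilon/\rho+w\zeta\eta .$$

For the last bound in (D.5), write $X'=X^{t,(a)}$. The matrix $\Xi-\Xi^{(a)}$ consists of one row and one column, so
$$\|\mathcal T(X')-\mathcal T^{(a)}(X')\|_{\rm F}\lesssim\|X'_a\|\,\|X'^\top D_aX'\|+\|X'_a\|^2\|D_aX'\|\lesssim\eta\beta .$$
Moreover, $(N-N^{(a)})H^{t,(a)}=e_aN_aH^{t,(a)}$. Applying (D.3) to the pair $X^t,X'$ now gives
$$\|H^{t+1}-H^{t+1,(a)}\|_{\rm F}\lesssim\epsilon\beta/\rho+\eta\beta .$$
Each of the four bounds is of smaller order than its target in (D.5), with constants independent of $t$. This closes the induction.

### D.3 Passing to the limit

By (D.3), the iteration is a $\frac12$-contraction on $\mathcal U$ in Frobenius norm. Hence $\|X^{n+1}-X^n\|_{\rm F}\le2^{-n}\|H^1\|_{\rm F}$. Among matrices with first block $Q$, the Frobenius ball of radius $n^{-10}$ about $X^n$ lies in $\mathcal U$ and is mapped into itself. It therefore contains a fixed point $X$.

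Put $W=N-\Xi\circ\Delta(X)$. This is a dilation, and (D.2) gives $\|W\|\le\tau_0+o(1)$. The fixed-point equation says that $X=X(W)$. By Lemma 2, $\Delta(X)=F(W)$, so (5.2) holds. The stated bounds follow from (D.2) and (D.5), with $H^{(a)}=H^{n,(a)}$. ∎

## Appendix E: Proof of Lemma 5

Put $\mathcal M(B)=\mathcal P_T(\Xi\circ B)$. On $T$, this operator is self-adjoint, and its norm is $O(\eta)$ by (T5). For an $\Omega$-measurable $B\in T$, the conditional variance of $\langle B,N\rangle$ is $2n^{-1}\langle B,B+\mathcal MB\rangle$. Thus
$$\langle B,N\rangle=O_{\mathbb P}(\|B\|_{\rm F}/\sqrt n).\tag{E.1}$$

Let $\Delta_1=\mathcal P_T(W-N)=\mathcal L(H_{[1]})$ and $\Delta_2=XR^F(X)X^\top$. Equation (5.2) and Lemma 2 give
$$\Delta_1=\tau\mathcal MS-\mathcal M\mathcal P_TN-\mathcal M\Delta_1-\mathcal M\Delta_2.\tag{E.2}$$
We must show that the last three terms have $(i,j)$ entry $o_{\mathbb P}(s)$. By (E.1), the entry of $\mathcal M\mathcal P_TN$ is $O_{\mathbb P}(\eta s)$.

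For the other two, put $x=Pe_i$ and $y=Pe_j$, and use
$$[\mathcal MB]_{ij}=[(\Xi\circ B)Q]_iQ_j^\top+[(\Xi\circ B)Q]_jQ_i^\top-x^\top(\Xi\circ B)y.\tag{E.3}$$

**The term $\Delta_2$.** By (A.1), $\|[(\Xi\circ\Delta_2)Q]_a\|\lesssim\eta\|X_a\|/\rho$. Lemma 4 gives $\|\Xi\circ\Delta_2\|\lesssim\eta/\zeta$. Therefore
$$|[\mathcal M\Delta_2]_{ij}|\lesssim\eta\beta^2/\zeta=o(s),\qquad\|\mathcal M\Delta_2\|_{\rm F}\lesssim\eta\sqrt K/\rho .$$

**The first two terms of (E.3) for $\Delta_1$.** By (A.1),
$$[(\Xi\circ\Delta_1)Q]_iQ_j^\top=\big[H_{[1]}-Q\,\mathrm{sym}(Q^\top H_{[1]})\big]_i\,Q^\top D_iy+Q_iH_{[1]}^\top D_iy .$$
The first summand is $O(\epsilon\eta\beta^2)$. In the second, replacing $H$ by $H^{(i)}$ costs $O\big((K/n)\epsilon\beta/\sqrt p\big)$, by (A.3). After the replacement, the summand is conditionally centered, with variance at most
$$p^{-1}\|Q_i\|^2\,\|H^{(i)}\|_{2,\infty}^2\,\|y\|^2 .$$
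The total is thus $O_{\mathbb P}(\epsilon\eta\beta^2)=O_{\mathbb P}(\epsilon ws)=o_{\mathbb P}(s)$. Row $j$ is handled identically.

**The last term of (E.3) for $\Delta_1$.** Up to sign, it equals $\langle J,\Delta_1\rangle$, where $J=\mathcal M(\mathrm{sym}(xy^\top))$ and $\|J\|_{\rm F}\lesssim\eta K/n$. Substitute (E.2) once more. The Gaussian term is $O_{\mathbb P}(\eta^2s)$ by (E.1). Also,
$$|\langle J,\mathcal M\Delta_1+\mathcal M\Delta_2\rangle|\lesssim\frac{\eta K}n\Big(\zeta\eta^2\sqrt K+\frac{\eta\sqrt K}\rho\Big)\le sw^2(\zeta\eta+1/\rho)=o(s).$$

What remains is a quadratic form. Returning to $n\times n$ matrices,
$$\langle J,\mathcal MS\rangle=\sum_{e,e'}\xi_e\xi_{e'}\,(xy^\top)_e\,\pi^e_{e'}\,S_{e'} .$$
For $e=(k,l)$, we have
$$\sum_{e'}(\pi^e_{e'})^2=\pi^e_e=\|U_k\|^2+\|V_l\|^2-\|U_k\|^2\|V_l\|^2\le2K/n .$$
The mean of the form is therefore $(1-p)/p$ times a signed sum of three terms $x^\top DUV^\top D'y$. In each, $D$ and $D'$ are diagonal with $\|D\|\|D'\|\le K/n$. So the mean is $O(K^2/(n^2p))=O(\eta ws)$.

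Using $\|xy^\top\|_{\rm F}\le K/n$ and $\|S\|_\infty\le K/n$, the variance is at most a constant times
$$\frac{K^5}{n^5p^2}+\frac{K^6}{n^6p^3}\lesssim\frac{s^2w^4}n\le s^2w^4\eta^2 .$$
Hence the form is $o_{\mathbb P}(s)$. ∎

## Appendix F: Proof of Theorem 2

We work with $n\times n$ matrices, in the normalization of Section 5. Put $\varepsilon=\sqrt{L/(n_0p)}\le L^{-2}$. By (T5), the operator $\mathcal A(B)=B+\mathcal P_T(\Xi\circ B)$ on $T$ obeys $\|\mathcal A-I\|\lesssim\varepsilon$. Define
$$J^N=\mathcal A^{-1}\mathcal P_TN,\qquad J^\Xi=\tau\mathcal A^{-1}\mathcal P_T(\Xi\circ S),\qquad W^0=N-\Xi\circ(-\tau S+J^N+J^\Xi).$$
Then $\mathcal P_TW^0=J^N+J^\Xi$. Thus $W^0$ solves (5.2) with $F(W)$ replaced by $-\tau S+\mathcal P_TW$.

Both $\mathcal P_T$ and $\mathcal A$ act separately on the $K^2$ cells $I_a\times I_b$. On a cell, every $B\in T$ is additive: $B_{kl}=B_{k1}+B_{1l}-B_{11}$ in local indices. By (T2), on each cell,
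$$\|\Xi\circ B\|\lesssim\sqrt{n_0/p}\,\|B\|_\infty.\tag{F.1}$$

**Step 1: the Gaussian part.** Given $\Omega$, the matrices $\mathcal P_TN$ and $J^N$ are Gaussian, with covariances $\mathcal A/n$ and $\mathcal A^{-1}/n$. Hence
$$J^N_{ij}=[\mathcal P_TN]_{ij}+O_{\mathbb P}(\varepsilon s),\qquad\|J^N\|_\infty\lesssim\sqrt{L/(nn_0)}\quad\text{w.h.p.}$$
By (F.1), each cell of $\Xi\circ J^N$ has norm $\lesssim\sqrt{L/(np)}$. The cells are independent and symmetrically distributed, so we may multiply them by independent signs. Then (T1) gives
$$\|\Xi\circ J^N\|\lesssim\sqrt{KL}\,\sqrt{L/(np)}\to0 .$$

**Step 2: the sampling part.** The matrix $J^\Xi$ is supported on the $r$ nonzero diagonal cells. Fix one of them. There $[\mathcal P_TB]_{kl}=\bar B_{k\cdot}+\bar B_{\cdot l}-\bar B_{\cdot\cdot}$, where bars denote row, column and overall means. We first show that
$$\|\mathcal A^{-1}B\|_\infty\lesssim L\|B\|_\infty\qquad(B\in T).\tag{F.2}$$

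Let $\mathsf L$ be the Laplacian of the bipartite graph of observed positions in the cell, divided by $n_0p$. Write $[\mathcal A^{-1}B]_{kl}=x_k-x_{l'}$, where $l'$ is the vertex of column $l$. Matching row and column means gives $\mathsf Lx=y$, with $y_k=\bar B_{k\cdot}$ and $y_{l'}=-\bar B_{\cdot l}$. Here $y\perp\mathbf 1$.

Since $\mathcal A\succeq I/2$, the spectral gap of $\mathsf L$ is at least $1/2$. We may thus take $x=\int_0^\infty e^{-t\mathsf L}y\,dt$. The matrix $e^{-t\mathsf L}$ is stochastic, so
$$\|e^{-t\mathsf L}y\|_\infty\le\min\{1,\sqrt{2n_0}\,e^{-t/2}\}\,\|y\|_\infty .$$
Integrating proves (F.2).

On the cell, put $B=\mathcal P_T\Xi$. Bernstein's inequality shows that all row and column means of $\Xi$ are $O(\varepsilon)$. The mean of row $k$ of $\Xi\circ B$ is
$$\bar\xi_{k\cdot}(\bar\xi_{k\cdot}-\bar\xi_{\cdot\cdot})+\frac1{n_0}\sum_l\xi_{kl}\Big(\bar\xi_{\cdot l}-\frac{\xi_{kl}}{n_0}\Big)+\frac1{n_0^2}\sum_l\xi_{kl}^2 .$$
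Each term is $O(\varepsilon^2)$ w.h.p. For the middle one, the weights in parentheses are $O(\varepsilon)$ and independent of row $k$, so Bernstein's inequality applies again. The same holds for column means.

Now $\mathcal A^{-1}B=B-\mathcal A^{-1}\mathcal P_T(\Xi\circ B)$, and $S=1/n_0$ on the cell. By (F.2),
$$\|J^\Xi-\tau\mathcal P_T(\Xi\circ S)\|_\infty\lesssim\frac{L\varepsilon^2}{n_0}=o\big(\sqrt{v^\star_{ij}\gamma^\star}\big).\tag{F.3}$$
The last step uses $v^\star_{ij}\gamma^\star\asymp1/(n_0^3p)$ and $n_0p\ge L^5$.

In particular, $-\tau S+J^\Xi$ is block diagonal with entries $O(1/n_0)$. By (F.1), its entrywise product with $\Xi$ has norm $O(1/\sqrt{n_0p})$. With Step 1, this yields $\|W^0\|\le\tau_0+o(1)$.

**Step 3: the nonlinear remainder.** Let $R(W)=F(W)+\tau S-\mathcal P_TW$. For $\|W\|<\min\{3,\tau\}$, Lemma 2 with $\rho=12$ gives $\|R(W)\|\lesssim1/\theta$. This matrix has rank at most $3r$.

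The matrix $W=W^0+W'$ solves (5.2) if
$$W'=-\Xi\circ R(W)+\Xi\circ\mathcal A^{-1}\mathcal P_T\big(\Xi\circ R(W)\big).$$
For $B\in T$, the inequality $\xi^2\le(2+\xi)/p$ gives $\|\Xi\circ B\|_{\rm F}^2\le3\|B\|_{\rm F}^2/p$. The adjoint map $B\mapsto\mathcal P_T(\Xi\circ B)$ obeys the same bound. The right side of the display is therefore a continuous function of $W'$ with Frobenius norm
$$\lesssim\sqrt r/(p\theta)\le s/(np).$$
Brouwer's theorem provides a solution with $\|W'\|_{\rm F}=o(s)$.

By Lemma 2, $\|\hat P-P\|\lesssim1/\theta\le n^{-2}$. This implies $v_{ij}/v^\star_{ij}\to1$. Together with $\psi(Q)=o(1)$ from (A.6), it also implies the uniqueness condition of Lemma 1. Consequently,
$$M^{\sf d}_{ij}-M^\star_{ij}=J^N_{ij}+J^\Xi_{ij}+o_{\mathbb P}(s)=[\mathcal P_T(N+\tau\,\Xi\circ S)]_{ij}+o_{\mathbb P}\Big(\sqrt{v^\star_{ij}(1+\gamma^\star)}\Big),$$
by Step 1 and (F.3). Lemma 6 completes the proof. ∎
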